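# A Short Proof of the Devolder–Glineur–Nesterov Bound for Finite-dimensional Approximations

Claude

*Autonomous unpublished manuscript*

**Summary.** Devolder, Glineur and Nesterov bounded the loss in optimal value when a linear problem over a ball of a normed space, with finitely many linear equalities, is restricted to a finite-dimensional subspace. They assume that the problem is solvable and that the subspace satisfies a Slater condition and a non-degeneracy condition. We prove their theorem, under the same assumptions, by one separation argument and one convex combination. The proof also yields a smaller bound. Examples in $l^\infty$ attain this bound throughout the range where it does not exceed the trivial estimate.

## 1 Introduction

Approximating an element of a normed space while keeping the values of finitely many functionals and controlling the norm is an old question, studied qualitatively by Yamabe [10] and by Deutsch and Morris [3]. Its quantitative form arises when an infinite-dimensional optimization problem is solved over a subspace, such as the polynomials of a given degree. Assuming solvability, a Slater condition and non-degeneracy, Devolder, Glineur and Nesterov [4, Theorem 3] bounded the resulting loss by an explicit multiple of the distance from an optimal solution to the subspace.

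Their proof rescales a best approximation into the ball and regards it as a feasible point of a relaxed problem. A regularity theorem then compares the relaxed and exact problems. That theorem rests on a geometric lemma, and its hypotheses are verified by Lagrangian duality. We know of no other proof of the full statement. Mohajerin Esfahani, Sutter, Kuhn and Lygeros [6, Theorem 3.3] derive a related estimate for conic constraints from a minimax theorem and a bound on dual solutions, but they need an assumption that [4] does not make (see Remark 2).

In this note we construct a feasible point directly. The argument of [4] in effect enforces the norm bound twice, because restoring the equalities can undo the initial rescaling. We restore the equalities first and the norm bound second, so that each is treated once. The rescaling, the relaxed problem and the regularity theorem are then unnecessary. The duality computation becomes one line of separation, and everything else follows from the Hölder and triangle inequalities.

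Both corrections are classical, and they have counterparts in Lemmas 3 and 2 of [4]. The first is the usual consequence of an inf-sup condition in mixed finite element theory [2, 1]; see [5, Lemma 4] for Banach spaces. The second is the move towards a Slater point behind Robinson's error bound [7], a device also used recently for random subspaces in [9]. We prove both in the form needed. Our contribution is the shorter route to the theorem, the improved bound, and the examples attaining it.

## 2 Problem class

Let $(X,\|\cdot\|)$ be a real normed space with dual $X'$. The data are functionals $c,a_1,\dots,a_L\in X'$, a vector $b\in\mathbb R^L$ and a radius $M>0$. Writing $Ax=(\langle a_i,x\rangle)_{i=1}^L$, the problem studied in [4] is

$$P^*=\inf_{x\in X}\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad \|x\|\le M. \tag{P}$$

Fix conjugate exponents $q,q'\in[1,\infty]$ and put

$$A'y=\sum_{i=1}^L y_ia_i\quad(y\in\mathbb R^L),\qquad \alpha=\Big(\sum_{i=1}^L\|a_i\|_{X'}^q\Big)^{1/q},$$

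with $\alpha=\max_i\|a_i\|_{X'}$ if $q=\infty$.

## 3 Finite-dimensional approximations

Given linearly independent $p_1,p_2,\ldots\in X$, let $X_n=\operatorname{span}\{p_1,\dots,p_n\}$ and

$$P_n^*=\inf_{x\in X_n}\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad \|x\|\le M. \tag{P$_n$}$$

Since $X_n\subset X$, we have $P^*\le P_n^*$. Write $\|f\|_{X',n}$ for the norm of the restriction of $f\in X'$ to $X_n$. As in [4], the gap is measured through

$$E_n(x)=\min_{p\in X_n}\|x-p\|,\qquad \mathcal R_n=\min_{z\in X_n,\ Az=b}\|z\|,\qquad \sigma_n=\min_{\|y\|_{q'}=1}\|A'y\|_{X',n}.$$

These minima are attained by finite dimensionality, the second one provided that $Az=b$ has a solution in $X_n$. The Slater condition is $\mathcal R_n<M$ and the non-degeneracy condition is $\sigma_n>0$. Each persists when $n$ increases, because the subspaces are nested.

## 4 Convergence of the optimal values

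Fix $n$ with $\mathcal R_n<M$ and $\sigma_n>0$, and let $x$ be feasible for (P). We look for a feasible point of $(\mathrm P_n)$ close to $x$. Set

$$\kappa_n=\alpha/\sigma_n,\qquad \delta=(1+\kappa_n)E_n(x).$$

Hölder's inequality and the definition of $\sigma_n$ give

$$\|A'y\|_{X'}\le\alpha\|y\|_{q'}\le\kappa_n\|A'y\|_{X',n}\qquad\text{for all }y\in\mathbb R^L. \tag{1}$$

The first inequality also shows that $\sigma_n\le\alpha$, that is, $\kappa_n\ge1$.

### 4.1 Satisfying the equalities

We use the separation theorem in the following form [8, Theorem 13.1]: a point $r$ lies in a nonempty compact convex set $K\subset\mathbb R^L$ if $\langle y,r\rangle\le\max_{k\in K}\langle y,k\rangle$ for every $y$.

Choose $p\in X_n$ with $\|x-p\|=E_n(x)$, and let $K=\{Ad: d\in X_n,\ \|d\|\le\kappa_nE_n(x)\}$. This set is compact and convex. By (1), for every $y$,

$$\langle y,A(x-p)\rangle\le E_n(x)\|A'y\|_{X'}\le\kappa_nE_n(x)\|A'y\|_{X',n}=\max_{k\in K}\langle y,k\rangle .$$

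Hence $A(x-p)=Ad$ for some $d\in X_n$ with $\|d\|\le\kappa_nE_n(x)$. Taking $u=p+d$ gives:

**Lemma 1.** *If $\sigma_n>0$ and $Ax=b$, there is $u\in X_n$ with $Au=b$ and $\|u-x\|\le\delta$.*

### 4.2 Satisfying the norm bound

Choose $z\in X_n$ with $Az=b$ and $\|z\|=\mathcal R_n$, and put

$$s=M-\mathcal R_n>0,\qquad v=\frac{s\,u+\delta\,z}{s+\delta}.$$

Then $v\in X_n$ and $Av=b$. Since $\|u\|\le M+\delta$, $\|z\|=M-s$ and $\|z-x\|\le 2M-s$, we have

$$\|v\|\le\frac{s(M+\delta)+\delta(M-s)}{s+\delta}=M,\qquad \|v-x\|\le\frac{s\delta+\delta(2M-s)}{s+\delta}=\frac{2M\delta}{s+\delta}.$$

This establishes:

**Lemma 2.** *If $\sigma_n>0$, $\mathcal R_n<M$ and $x$ is feasible for* (P), *then $(\mathrm P_n)$ has a feasible point $v$ with $\|v-x\|\le 2M\delta/(M-\mathcal R_n+\delta)$.*

### 4.3 Convergence result

Inequality (3) below, with its three assumptions, is Theorem 3 of [4].

**Theorem 1.** *Suppose that*

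1. (P) *has an optimal solution $x_{\mathrm{opt}}$;*
2. *some $\hat x\in X_{N_1}$ satisfies $A\hat x=b$ and $\|\hat x\|<M$;*
3. *$\sigma_{N_2}>0$.*

*Then, for every $n\ge\max\{N_1,N_2\}$,*

$$0\le P_n^*-P^*\le\|c\|_{X'}\,\frac{2M\delta_n}{M-\mathcal R_n+\delta_n},\qquad\text{where }\ \delta_n=\Big(1+\frac{\alpha}{\sigma_n}\Big)E_n(x_{\mathrm{opt}}). \tag{2}$$

*In particular,*

$$P^*\le P_n^*\le P^*+2E_n(x_{\mathrm{opt}})\|c\|_{X'}\left(1+\frac{\alpha}{\sigma_n}\Big(1+\frac{2M}{M-\mathcal R_n}\Big)\right). \tag{3}$$

*Proof.* For such $n$ we have $\mathcal R_n\le\|\hat x\|<M$ and $\sigma_n\ge\sigma_{N_2}>0$. Apply Lemma 2 to $x=x_{\mathrm{opt}}$. Then $P_n^*-P^*\le\langle c,v-x_{\mathrm{opt}}\rangle\le\|c\|_{X'}\|v-x_{\mathrm{opt}}\|$, which gives (2). Since $\kappa_n\ge1$, we have $\delta_n\le2\kappa_nE_n(x_{\mathrm{opt}})$. The upper bound in (2) is therefore at most

$$2E_n(x_{\mathrm{opt}})\|c\|_{X'}\,\frac{\alpha}{\sigma_n}\,\frac{2M}{M-\mathcal R_n},$$

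and (3) follows. □

The coefficient of $E_n(x_{\mathrm{opt}})$ in (3) is nonincreasing in $n$. Under the assumptions of the theorem, $P_n^*$ thus tends to $P^*$ whenever $E_n(x_{\mathrm{opt}})\to0$.

*Remark 1.* Lemma 2 does not involve the objective. Theorem 1 therefore holds for any Lipschitz objective, convex or not, with its Lipschitz constant in place of $\|c\|_{X'}$.

*Remark 2.* For equality constraints and the norm induced by $X$, the explicit estimate of [6] requires $\sigma_nM>\|b\|_q$ (Assumption 3.1(ii) there). This does not follow from the assumptions of Theorem 1. For example, take $X=l^2$ with its standard basis, $q=2$, $M=1$, $Ax=(x_1,x_2/4)$ and $b=(1/2,0)$. For all $n\ge2$ we have $\mathcal R_n=1/2<M$, while $\sigma_nM=1/4<\|b\|_2$.

## 5 A specific class of problems attaining the bound

The point $z$ alone gives the trivial estimate $P_n^*-P^*\le\|c\|_{X'}(M+\mathcal R_n)$. Bound (2) is at least as good exactly when $\delta_n\le M+\mathcal R_n$. We now show that in this range no smaller bound in terms of $\|c\|_{X'}$, $M$, $\mathcal R_n$, $\kappa_n$ and $E_n(x_{\mathrm{opt}})$ holds in all normed spaces. By scaling, it suffices to take $\|c\|_{X'}=1$. This section is not needed for Theorem 1.

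### $X$ is the sequence space $l^\infty$

**Proposition 1.** *Let $0\le R<M$, $\kappa\ge1$ and $E\ge0$ satisfy $\delta:=(1+\kappa)E\le M+R$. There is a problem* (P) *in $l^\infty$, with $L=1$ and $\|c\|_{X'}=1$, that satisfies the assumptions of Theorem 1 with $N_1=N_2=2$, has*

$$\mathcal R_2=R,\qquad\kappa_2=\kappa,\qquad E_2(x_{\mathrm{opt}})=E,$$

*and attains the upper bound in* (2) *for $n=2$.*

*Proof.* Let $\theta=(M-R+\delta)/(2M)\in(0,1]$. Take $\langle c,x\rangle=x_1$, $Ax=\kappa x_3$ and $b=R$, so that $\alpha=\kappa$. With $e_k$ the unit sequences, let

$$p_1=e_1+\frac{\theta}{\kappa}e_3,\qquad p_2=e_2+\frac{1-\theta}{\kappa}e_3,\qquad p_k=e_k\quad(k\ge3).$$

Thus $X_2$ consists of the sequences $w=(w_1,w_2,w_3,0,\dots)$ with $\kappa w_3=\theta w_1+(1-\theta)w_2$. On $X_2$ we have $|Aw|\le\|w\|$, and $A(p_1+p_2)=\|p_1+p_2\|=1$. Hence $\sigma_2=1$, $\kappa_2=\kappa$ and $\mathcal R_2=R$.

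The point $x_{\mathrm{opt}}=(-M,M,R/\kappa,0,\dots)$ is feasible with value $-M$, so it is optimal. Every feasible point $w$ of $(\mathrm P_2)$ satisfies $R\le\theta w_1+(1-\theta)M$. Therefore

$$P_2^*-P^*\ge2M-\frac{M-R}{\theta}=\frac{2M\delta}{M-R+\delta}. \tag{4}$$

Finally, $x_{\mathrm{opt}}+E(1,1,-1,0,\dots)$ belongs to $X_2$, because

$$\theta(E-M)+(1-\theta)(E+M)=E+R-\delta=R-\kappa E.$$

So $E_2(x_{\mathrm{opt}})\le E$, that is, $\delta_2\le\delta$. The function $t\mapsto2Mt/(M-R+t)$ is strictly increasing on $[0,\infty)$. Comparing (2) with (4) therefore forces $\delta_2=\delta$, hence $E_2(x_{\mathrm{opt}})=E$, and the upper bound in (2) is attained. □

## References

1. D. Boffi, F. Brezzi and M. Fortin (2013) Mixed Finite Element Methods and Applications. Springer.
2. F. Brezzi (1974) On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. RAIRO Analyse Numérique 8, 129–151.
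3. F. Deutsch and P.D. Morris (1969) On simultaneous approximation and interpolation which preserves the norm. Journal of Approximation Theory 2, 355–373.
4. O. Devolder, F. Glineur and Y. Nesterov (2010) Solving infinite-dimensional optimization problems by polynomial approximation. In Recent Advances in Optimization and its Applications in Engineering, pages 31–40. Springer.
5. A. Ern and J.-L. Guermond (2016) A converse to Fortin's Lemma in Banach spaces. arXiv:1602.04497.
6. P. Mohajerin Esfahani, T. Sutter, D. Kuhn and J. Lygeros (2017) From infinite to finite programs: explicit error bounds with applications to approximate dynamic programming. arXiv:1701.06379.
7. S.M. Robinson (1975) An application of error bounds for convex programming in a linear space. SIAM Journal on Control 13, 271–273.
8. R.T. Rockafellar (1970) Convex Analysis. Princeton University Press.
9. Vu Khac Ky, L. Liberti, P.-L. Poirion, M. Roland and A. Takeda (2026) Rank transitions in randomly projected linear programs. arXiv:2612.27399.
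10. H. Yamabe (1950) On an extension of the Helly's theorem. Osaka Mathematical Journal 2, 15–17.
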